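\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\tW}{\widetilde{W}}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
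\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\vol}{vol}

\title{H\"older calmness modulus of almost all\\ linear semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic size and shape of the set of optimal solutions of a canonically perturbed linear semi-infinite program in $\R^p$. The index set is any compact Hausdorff space, the coefficients are merely continuous, and the only further assumption on the constraints is the Slater condition. For almost every objective, the set of solutions of all problems within distance $\delta$ of the nominal one, centered and divided by $\sqrt\delta$, converges in the Hausdorff metric to an explicit union of Minkowski sums of at most $p$ ellipsoids. This gives an exact formula for the calmness modulus of order $1/2$ of the argmin mapping, and shows that perturbations of the objective do not affect it. The result covers problems whose solution moves with the objective, for which the ordinary calmness modulus is infinite. The proof combines a maximal inequality for Macbeath regions with an anisotropic rescaling of the constraints. An example with a unique solution shows that exceptional objectives do occur.
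\end{abstract}

\section{Introduction}

This paper deals with the family of problems
\begin{equation}\label{P}
\begin{array}{rll}
P(c,b): & \text{minimize} & c'x\\
& \text{subject to} & a_t'x\le b_t,\quad t\in T.
\end{array}
\end{equation}
Here $x,c\in\R^p$, the prime denotes transposition, $T$ is a compact Hausdorff space, and $t\mapsto a_t\in\R^p$ is a fixed continuous function. The parameter is $(c,b)\in\R^p\times C(T,\R)$. Given any norm $\|\cdot\|$ on $\R^p$, with dual norm $\|\cdot\|_*$, parameters are measured by $\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\}$. We write $\cF(b)$ for the feasible set and $\cS(c,b)$ for the optimal set of \eqref{P}, and we put $\cS_c(b):=\cS(c,b)$.

\begin{defi}
Let $q>0$. A set-valued mapping $S$ between metric spaces is \emph{calm of order $q$} at a point $(\bar y,\bar x)$ of its graph if, for some $\kappa\ge0$,
\[
d(x,S(\bar y))\le\kappa\, d(y,\bar y)^q\quad\text{for all $(y,x)$ in the graph of $S$ near $(\bar y,\bar x)$.}
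\]
The infimum of these $\kappa$ is the \emph{modulus} $\clm_qS(\bar y,\bar x)$. (Some authors use its reciprocal.)
\end{defi}

The case $q=1$ is ordinary calmness. Under the Slater condition, $\cS$ is calm at $((\bar c,\bar b),\bar x)$ if and only if $\cS_{\bar c}$ is calm at $(\bar b,\bar x)$ \cite{CHPT}. C\'anovas, Kruger, L\'opez, Parra and Th\'era \cite{CKLPT} bounded $\clm_1\cS$ from below by means of Karush--Kuhn--Tucker (KKT) index sets and from above by means of level sets. They computed it when $T$ is finite and the solution is unique. For infinite $T$ they asked for an exact formula, and they conjectured that perturbations of $\bar c$ do not change the modulus. Later results on moduli of order one concern finite programs \cite{CHLP,CCGP} and feasible set mappings \cite{CCP,Cam}, among others.

When $T$ is infinite, however, calmness is a restrictive property. Under the Slater condition and uniqueness of the solution, it holds only if $-\bar c$ is interior to the active cone \cite{CDLP}, so that $\bar x$ remains optimal for all objectives near $\bar c$. It fails for every $\bar c\neq0$ if the feasible set is a disc. The natural order in such cases is $1/2$, which is guaranteed by quadratic growth \cite{BS}. Kruger, L\'opez, Yang and Zhu \cite{KLYZ1} characterized H\"older calmness of $\cS$ through error bounds and estimated the modulus. In \cite{KLYZ2} they expressed H\"older isolated calmness moduli of general mappings through graphical derivatives. For smooth families of problems, Lipschitz stability and directional expansions of solutions are available under second-order conditions \cite{Sha,BC}. These results do not give the largest displacement of the solution over a ball of $C(T,\R)$ in terms of the nominal problem. We know of no such formula of order $1/2$, even for smooth data.

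Our goal is to answer both questions of \cite{CKLPT} at order $1/2$, for every continuous system with a Slater point and almost every objective. In fact we find the limiting shape of the whole set
\begin{equation}\label{Omega}
\Omega(\delta,\eta):=\bigcup\{\cS(c,b)\mid \|b-\bar b\|_\infty\le\delta,\ \|c-\bar c\|_*\le\eta\}.
\end{equation}
Let $Q(w)$ be the Hessian at $w$ of the support function of $\cF(\bar b)$. For each active index $t$, let $B_t$ be minus the derivative of $Q$ at $-\bar c$ in the direction $a_t$. We show that, for almost every $\bar c$ with finite optimal value, these matrices exist and
\begin{equation}\label{intro}
\frac{\Omega(\delta,\delta)-\bar x}{\sqrt\delta}\ \longrightarrow\ \bigcup_{\lambda,v}\ \sum_{t:\,\lambda_t>0}\lambda_t\sqrt{2(1+a_t'v)}\;B_t^{1/2}\B\qquad(\delta\downarrow0).
\end{equation}
Here $\B$ is the Euclidean unit ball and $\lambda$ runs over the KKT multipliers. The vector $v$ satisfies $a_t'v\le1$ for all active $t$, and $a_t'v\ge-1$ when $\lambda_t>0$. The limit is the same for $\Omega(\delta,0)$. There may be infinitely many active indices and many multipliers, and no smoothness is assumed.

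The paper is organized as follows. Section 2 collects notation and known results. Section 3 defines regular objectives and proves that almost all objectives are regular. Section 4 analyzes the limit of the rescaled constraint system at a regular objective. Section 5 derives matching lower and upper bounds on the set \eqref{Omega}, and Section 6 contains the main result, Theorem \ref{main}. Section 7 gives examples. They show that neither the KKT sets nor the level sets of \cite{CKLPT} yield the exact constant, and that ``almost every'' cannot be replaced by ``every''. Section 8 contains final comments.

\section{Preliminaries}

We denote by $|\cdot|$ the Euclidean norm, by $\B_*$ the closed unit ball of $\|\cdot\|_*$, and by $\vol$ the Lebesgue measure. The symbols $\inte$, $\ri$, $\cone$, $\spn$ and $\rge$ stand for interior, relative interior, conical convex hull, linear hull and range. The letter $C$ denotes finite constants that may change from line to line.

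Throughout, $\bar b$ is fixed and satisfies the \emph{Slater condition}. As $T$ is compact, this means that there are $\hat x\in\R^p$ and $\varrho>0$ with
\begin{equation}\label{slater}
a_t'\hat x\le\bar b_t-\varrho\quad\text{for all }t\in T.
\end{equation}
For $x\in\cF(b)$, let $T_b(x):=\{t\in T\mid a_t'x=b_t\}$.

\begin{prop}[see \cite{GL}]\label{kkt}
If $b$ satisfies the Slater condition, then $x\in\cS(c,b)$ if and only if $x\in\cF(b)$ and $-c\in\cone\{a_t\mid t\in T_b(x)\}$.
\end{prop}

It is convenient to work with $w=-c$. Put
\[
F:=\cF(\bar b),\qquad \sigma(w):=\sup_{x\in F}w'x,\qquad W:=\inte\dom\sigma .
\]
The value of $P(-w,\bar b)$ is finite exactly when $w\in\dom\sigma$, and this convex cone differs from $W$ by a null set. For $x\in F$, let
\[
\cA(x):=\{a_t\mid t\in T_{\bar b}(x)\},\qquad N(x):=\cone\cA(x)=\{w\mid\sigma(w)=w'x\},
\]
where the last equality is Proposition \ref{kkt}. We call $\sigma$ \emph{twice differentiable} at $w\in W$ if there are a vector $x(w)$ and a symmetric matrix $Q(w)$ such that
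\begin{equation}\label{taylor}
\sigma(w+h)=\sigma(w)+h'x(w)+\tfrac12h'Q(w)h+o(|h|^2).
\end{equation}
In this case $\cS(-w,\bar b)=\partial\sigma(w)=\{x(w)\}$. Let $W_0$ be the set of all such $w\ne0$.

\begin{theo}\label{generic}
Almost every $w\in W$ belongs to $W_0$ and satisfies $w\in\ri N(x(w))$.
\end{theo}

The first assertion is Alexandrov's theorem \cite{Al}. The second is the case of the indicator function of $F$ in the following result of Drusvyatskiy and Lewis \cite{DL}: if $f$ is proper and convex on $\R^p$, then for almost every $w$ each minimizer $x$ of $f-w'(\cdot)$ satisfies $w\in\ri\partial f(x)$.

Unless the Hausdorff metric is mentioned, sets converge in the Painlev\'e--Kuratowski sense.

\begin{prop}[{see \cite[4.18, 7.17 and 11.35]{RW}}]\label{setconv}
A sequence of closed subsets of $\R^k$ with a common point has a convergent subsequence. If closed convex sets $F_n\ni0$ converge to $\widetilde F$, then their support functions $\sigma_n$ epi-converge to the support function $\ts$ of $\widetilde F$. That is, $\liminf\sigma_n(\omega_n)\ge\ts(\omega)$ whenever $\omega_n\to\omega$, and $\sigma_n(\omega_n)\to\ts(\omega)$ for some such sequence. Moreover, $\sigma_n\to\ts$ uniformly on compact subsets of $\inte\dom\ts$.
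\end{prop}

\section{Regular objectives}

Expansion \eqref{taylor} at the nominal point is not enough for our purposes. A perturbation of size $\delta$ can activate any constraint whose slack is of order $\delta$. The normals of these constraints may lie at a distance much larger than $\sqrt\delta$ from the active cone, in directions that depend on $\delta$. We therefore need a density theorem for the sets
\[
M(w,\delta):=\{h\in\R^p\mid\sigma(w+h)+\sigma(w-h)\le2\sigma(w)+\delta\},\qquad w\in W,\ \delta>0.
\]
Each $M(w,\delta)$ is a closed convex symmetric neighborhood of $0$. It is bounded, because $F$ contains a ball around $\hat x$, so that $\sigma(h)\ge h'\hat x+r|h|$ for some $r>0$. It increases with $\delta$, and convexity gives
\begin{equation}\label{double}
M(w,k\delta)\subset kM(w,\delta)\quad\text{for }k\ge1.
\end{equation}
For $w\in W_0$ we also have
\begin{equation}\label{M0}
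\bigcap_{\delta>0}M(w,\delta)=\{h\mid w\pm h\in N(x(w))\}.
\end{equation}

These sets are functional versions of Macbeath regions \cite{Mac}, and the next lemma adapts a classical property of such regions \cite{ELR}. Covering arguments with sections of a convex function appear in \cite{CG}, under a doubling condition on the Monge--Amp\`ere measure. No such condition is needed here.

\begin{lem}\label{engulf}
If $0<\theta<1$ and $\tilde w\in w+\theta M(w,\delta)$, then $\tilde w\in W$ and
\[
\tfrac{1-\theta}{2}\,M(w,\delta)\subset M(\tilde w,\delta)\subset3M(w,\delta).
\]
\end{lem}

\begin{proof}
Since $w\in W$ and $w+M(w,\delta)\subset\dom\sigma$, we have $\tilde w\in W$. After subtracting an affine function, we may assume $\sigma\ge0=\sigma(w)$. Then $\sigma\le\delta$ on $w+M(w,\delta)$. If $h\in(1-\theta)M(w,\delta)$, both points $\tilde w\pm h$ lie in that set, so $h\in M(\tilde w,2\delta)\subset2M(\tilde w,\delta)$.

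Now let $h\in M(\tilde w,\delta)$. The point $w\pm h/2$ is the midpoint of $\tilde w\pm h$ and $2w-\tilde w$. Hence
\[
\sigma(w+h/2)+\sigma(w-h/2)\le\sigma(\tilde w)+\delta/2+\sigma(2w-\tilde w)\le3\delta/2,
\]
and $h\in3M(w,\delta)$ by \eqref{double}.
\end{proof}

\begin{lem}\label{maximal}
Let $X\subset\R^p$ be measurable and $\theta,\alpha\in(0,1)$. The set of those $w\in W$ such that
\begin{equation}\label{bad}
\vol\big(X\cap(w+\theta M(w,\delta))\big)>\alpha\vol M(w,\delta)
\end{equation}
for some $\delta>0$ has outer measure at most $\alpha^{-1}\big(\frac{13}{1-\theta}\big)^p\vol X$.
\end{lem}

\begin{proof}
Write $M_i=M(w_i,\delta_i)$. Suppose that $\delta_2\le\delta_1$ and that $w_1+\theta M_1$ and $w_2+\theta M_2$ have a common point $\tilde w$. Lemma \ref{engulf} gives $M_2\subset\frac2{1-\theta}M(\tilde w,\delta_1)\subset\frac6{1-\theta}M_1$. Thus
\begin{equation}\label{vitali}
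w_2+\theta M_2\subset\tilde w+2M_2\subset w_1+\tfrac{13}{1-\theta}M_1 .
\end{equation}
The set in the statement lies in the union of the interiors of the sets $w+\theta M(w,\delta)$ satisfying \eqref{bad}. A compact subset $K$ of this open union is covered by finitely many of these sets. Go through them in order of decreasing $\delta$, and keep each one that is disjoint from all those already kept. Summing over the sets kept, \eqref{vitali} and \eqref{bad} give
\[
\vol K\le\Big(\frac{13}{1-\theta}\Big)^p\sum_j\vol M_j\le\Big(\frac{13}{1-\theta}\Big)^p\frac{\vol X}{\alpha}.\qedhere
\]
\end{proof}

\begin{defi}
A compact set $G\subset W_0$ is \emph{uniform} if:
\begin{itemize}
\item[(U1)] the restriction of $Q$ to $G$ is continuous, and \eqref{taylor} holds uniformly in $w\in G$;
\item[(U2)] the restrictions to $G$ of $w\mapsto\cA(x(w))$ and $w\mapsto\dim N(x(w))$ are continuous, the former in the Hausdorff metric.
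\end{itemize}
A vector $\bar w\in W_0$, or the objective $\bar c=-\bar w$, is \emph{regular} if $\bar w\in\ri N(x(\bar w))$ and, for all $\theta,\alpha\in(0,1)$, there is a uniform set $G$ such that
\begin{equation}\label{reg}
\vol\big((\bar w+\theta M(\bar w,\delta))\setminus G\big)\le\alpha\vol M(\bar w,\delta)\quad\text{for all small }\delta>0 .
\end{equation}
\end{defi}

\begin{theo}\label{ae}
Almost every $\bar w\in W$ is regular.
\end{theo}

\begin{proof}
On $W_0$ the gradient $x(\cdot)$ is continuous, and $Q$ is a pointwise limit of difference quotients. The mapping $\cA(x(\cdot))$ has a relatively closed graph and nonempty compact values inside a fixed compact set. Hence it is measurable as a map into the separable space of compact sets. Its rank is measurable too. Finally, let $\rho(w,h)$ be the remainder in \eqref{taylor}. The functions
\[
w\mapsto\sup\{\min(1,|h|^{-2}|\rho(w,h)|)\mid h\in\mathbb Q^p,\ 0<|h|<1/j\}
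\]
are measurable and tend to $0$ on $W_0$ as $j\to\infty$.

Apply the theorems of Lusin and Egorov on each shell $\{i<|w|<i+1\}$. For every $k\in\mathbb N$ we get a closed set $G_k\subset W_0$ with $\vol(W\setminus G_k)\le1/k$, whose intersection with any closed ball is uniform.

Fix rational $\theta,\alpha\in(0,1)$. By Lemma \ref{maximal}, the points $w$ which for every $k$ satisfy \eqref{bad} with $X=W\setminus G_k$ and some $\delta$ form a null set. Every other $\bar w\in W$ satisfies \eqref{reg} for $\delta\le1$, with $G$ the intersection of some $G_k$ and a closed ball containing $\bar w+M(\bar w,1)$. Rational $\theta,\alpha$ suffice, so Theorem \ref{generic} completes the proof.
\end{proof}

\begin{rem}\label{criterion}
Regularity can often be checked directly. Let $\bar w\in\ri N(\bar x)$. Suppose that, on an open subset of $W\setminus\{0\}$ containing $\ri N(\bar x)$, the function $\sigma$ is $C^2$ and the mappings in (U2) are continuous. By \eqref{M0}, the compact set $\bar w+\theta M(\bar w,\delta)$ lies in this open set for small $\delta$, and so it is uniform. Hence $\bar w$ is regular.
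\end{rem}

\section{The tangent program}

In this section and the next, $\bar w$ is a fixed regular vector and $\bar x=x(\bar w)$. Replacing $x$ by $x-\bar x$ and $b_t$ by $b_t-a_t'\bar x$, we assume $\bar x=0$. Put
\[
\cA:=\cA(0),\qquad N:=N(0),\qquad L:=\spn N,\qquad Y:=L^\perp .
\]
Then $\bar b\ge0$, $\sigma\ge0$ and $N=\{\sigma=0\}$. Vectors of $\R^p=L\oplus Y$ are written as pairs, $\omega=(a,m)$ for normals and $\xi=(v,y)$ for points. We identify $a\in L$ with $(a,0)$.

\subsection{Rescaling}

Fix a sequence $\delta_n\downarrow0$, and put $\eps_n:=\sqrt{\delta_n}$ and $M_n:=M(\bar w,\delta_n)$. We normalize these sets by linear maps, as is customary for the Monge--Amp\`ere equation (cf.\ \cite{CG}). By John's theorem there are symmetric positive definite operators $R_n$ on $Y$ with
\[
R_n(\B\cap Y)\subset M_n\cap Y\subset\sqrt p\,R_n(\B\cap Y).
\]
Let $J_n(a,m):=(a,R_nm)$. By \eqref{M0}, $R_n\to0$, so $J_n$ converges to the projection onto $L$.

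The sets $M_n$ are uniformly bounded, and they contain a fixed ball of $L$ because $\bar w\in\ri N$. So $(a,m)\in M_n$ implies $(a,0)\in CM_n$, and then $(0,m)\in(C+1)M_n$. Consequently
\begin{equation}\label{Mbounded}
J_n^{-1}M_n\subset C\B\quad\text{for all }n.
\end{equation}
By \eqref{taylor}, $\eps_n\B\subset CM_n$. Thus $\eps_nJ_n^{-1}$ is bounded.

In the variable $\xi=J_nx/\delta_n$, the feasible set, its support function and the set of coefficients become
\[
F_n:=\delta_n^{-1}J_nF,\qquad\sigma_n(\omega):=\delta_n^{-1}\sigma(J_n\omega),\qquad\cC_n:=\{(J_n^{-1}a_t,\bar b_t/\delta_n)\mid t\in T\}.
\]
Note that $0\in F_n$ and that $(a,0,0)\in\cC_n$ for $a\in\cA$. We pass once and for all to a subsequence such that
\begin{equation}\label{subseq}
\eps_nJ_n^{-1}\to E,\qquad F_n\to\widetilde F,\qquad\cC_n\to\cC .
\end{equation}
The matrix $E$ is symmetric and vanishes on $L$, so $\rge E\subset Y$. It recovers the scale $\sqrt\delta$:
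\begin{equation}\label{back}
J_nx_n/\delta_n\to(v,y)\quad\Longrightarrow\quad x_n/\eps_n\to Ey .
\end{equation}

Let $\ts\ge0$ be the support function of $\widetilde F$, and let $\tW:=\inte\dom\ts$. By Proposition \ref{setconv}, $\ts=0$ on $N\times\{0\}$ and $\ts(\bar w,m)\le1$ for $|m|\le1$. If $\ts(a,m)<\infty$, then $\sigma(J_n\omega_n)=O(\delta_n)$ for some $\omega_n\to(a,m)$, whence $\sigma(a)=0$. Since $\dom\ts$ is a convex cone, we obtain
\[
\dom\ts\subset N\times Y,\qquad \ri N\times\{0\}\subset\tW\subset\ri N\times Y .
\]

The first lemma below provides compactness. The second is the only place where \eqref{reg} is used.

\begin{lem}\label{compact}
If $\sigma(g_n)+\sigma(h_n)=O(\delta_n)$ and $J_n^{-1}(g_n+h_n)$ is bounded, then $J_n^{-1}g_n$ is bounded.
\end{lem}

\begin{proof}
Since $\bar w\in\tW$ and $J_n\bar w=\bar w$, we have $\sigma(\bar w-\tau(g_n+h_n))=O(\delta_n)$ for a small fixed $\tau>0$. By sublinearity, $\sigma(\bar w\pm\tau g_n)=O(\delta_n)$. So $\tau g_n\in CM_n$ by \eqref{double}, and \eqref{Mbounded} applies.
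\end{proof}

Call $\omega\in\tW$ \emph{typical} if there are a uniform set $G$ and, along a subsequence, points $\omega_n\to\omega$ with $J_n\omega_n\in G$. If $\omega=(a,m)$, then $J_n\omega_n\to a$, so $a\in G\cap\ri N$ and $x(a)=0$.

\begin{lem}\label{typical}
Typical points are dense in $\tW$.
\end{lem}

\begin{proof}
Let $\omega\in\tW$. Positive multiples of uniform sets are uniform, so we may replace $\omega$ by a small positive multiple. Then $\omega-\bar w$ belongs to the open set
\[
O:=\{h\mid\bar w\pm h\in\tW,\ \ts(\bar w+h)+\ts(\bar w-h)<1\}.
\]
Choose $\theta\in(0,1)$ with $\omega\in\bar w+\theta O$. Let $K\subset\bar w+\theta O$ be any closed ball centered at $\omega$. By uniform convergence, $J_nK\subset\bar w+\theta M_n$ for large $n$. By \eqref{Mbounded}, there is $\alpha\in(0,1)$ with $\vol(J_nK)>\alpha\vol M_n$ for all $n$. Hence, for large $n$, $J_nK$ meets the set $G$ of \eqref{reg}. So $K$ contains a typical point.
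\end{proof}

\subsection{Linearity along the active cone}

For $y\in Y$, define
\begin{align*}
\phi_a(y)&:=\sup\{m'y-\ts(a,m)\mid m\in Y\} &&(a\in N),\\
\chi_a(y)&:=\sup\{m'y-\beta\mid(a,m,\beta)\in\cC\} &&(a\in\cA).
\end{align*}
The first function depends only on the feasible set. The second uses only limits of actual constraints. Both are convex, and $\phi_a\ge0=\phi_a(0)$. Since $\bar b_t\ge\sigma(a_t)$, every $(a,m,\beta)\in\cC$ satisfies $\beta\ge\ts(a,m)$. Thus $0\le\chi_a\le\phi_a$ for $a\in\cA$. Moreover,
\begin{equation}\label{Ftilde}
\widetilde F=\{(v,y)\mid a'v+\phi_a(y)\le0\text{ for all }a\in N\}.
\end{equation}
For $a\in\ri N$, the supremum defining $\phi_a$ may be restricted to the open convex set $O_a:=\{m\mid(a,m)\in\tW\}$. Indeed, $0\in O_a$ and $\ts(a,\theta m)\le\theta\ts(a,m)$ for $0<\theta<1$.

Since $\ts$ is sublinear, $a\mapsto\phi_a(y)$ is superadditive and positively homogeneous on $N$. If $a\in\ri N$ and $\tilde a\in N$, then $a-\tau\tilde a\in N$ for some $\tau>0$, and so $\phi_a\ge\tau\phi_{\tilde a}$. Therefore all $\phi_a$ with $a\in\ri N$ have the same domain $\cY$, and all $\phi_a$ with $a\in N$ are finite on $\cY$. The set $\cY$ is convex and contains $0$.

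\begin{prop}\label{linear}
There is a map $\Phi:\cY\to L$ such that, on $\cY$,
\[
\phi_a=a'\Phi\quad(a\in N),\qquad\chi_a=a'\Phi\quad(a\in\cA).
\]
\end{prop}

\begin{proof}
Fix $y\in\cY$. Consider a representation $\bar w=\sum_{t\in D}\lambda_ta_t$ in which $D\subset T_{\bar b}(0)$ is finite, all $\lambda_t$ are positive, and the $a_t$ span $L$. Since $\bar w\in\ri N$, every active index occurs in such a representation. We claim that
\begin{equation}\label{claim}
\phi_{\bar w}(y)\le\sum_{t\in D}\lambda_t\chi_{a_t}(y).
\end{equation}

Let $(a,m)$ be a typical point such that $a=\sum_{t\in D}\mu_ta_t$ with all $\mu_t>0$. Let $w_n=J_n\omega_n\in G$ be as in the definition. By (U2), for each $t\in D$ there are $t_n\in T_{\bar b}(x(w_n))$ with $a_{t_n}\to a_t$. Also $\dim N(x(w_n))=\dim L$ for large $n$. A basis of $L$ chosen among the $a_t$ thus gives a basis of $\spn N(x(w_n))$, a space that contains $w_n$. Keeping the other coefficients equal to $\mu_t$, we get
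\[
w_n=\sum_{t\in D}\mu_t^na_{t_n},\qquad\mu^n_t\to\mu_t,\qquad\sum_{t\in D}\mu_t^n\bar b_{t_n}=w_n'x(w_n)=\delta_n\sigma_n(\omega_n).
\]
Hence $0\le\sigma(a_{t_n})\le\bar b_{t_n}=O(\delta_n)$, and $J_n^{-1}a_{t_n}$ is bounded by Lemma \ref{compact}. In the limit we find points $(a_t,m_t,\beta_t)\in\cC$ with $\sum\mu_tm_t=m$ and $\sum\mu_t\beta_t=\ts(a,m)$. Therefore
\[
m'y-\ts(a,m)\le\sum_{t\in D}\mu_t\chi_{a_t}(y).
\]
By Lemma \ref{typical}, we can let $(a,m)$ tend to any point of $\{\bar w\}\times O_{\bar w}$, with $\mu\to\lambda$. This proves \eqref{claim}.

Let $\Phi(y)\in L$ be a supergradient at $\bar w$ of the concave function $a\mapsto\phi_a(y)$. By homogeneity, $\phi_a(y)\le a'\Phi(y)$ on $N$, with equality at $\bar w$. Then \eqref{claim} gives
\[
\bar w'\Phi(y)\le\sum_{t\in D}\lambda_t\chi_{a_t}(y)\le\sum_{t\in D}\lambda_t\phi_{a_t}(y)\le\sum_{t\in D}\lambda_ta_t'\Phi(y)=\bar w'\Phi(y).
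\]
So $\chi_a(y)=\phi_a(y)=a'\Phi(y)$ for all $a\in\cA$. Superadditivity yields $\phi_a(y)\ge a'\Phi(y)$ on all of $N$.
\end{proof}

\subsection{Quadratic structure}

If $Q(\bar w)$ has rank $\dim Y$, one expects $\Phi$ to be quadratic. This reflects the linear dependence of a second fundamental form on the normal vector (see \cite{San} for nonsmooth sets). The rank may, however, be smaller for almost all $\bar w$. An example is the product of a disc and a smooth planar convex body whose support function has zero Hessian almost everywhere. We show that $\Phi$ is still quadratic along enough directions. For the relation between null sets and faces of convex functions that underlies Step 1 below, compare \cite{CD}.

\begin{prop}\label{quadratic}
We have $\tW+\rge E=\tW$, and $\sigma$ is twice differentiable at every $a\in\ri N$. Moreover, there are
\begin{itemize}
\item a subspace $V\subset Y$ with $\cY+V=\cY$,
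\item a bilinear map $\Gamma:V\times\spn\cY\to L$, symmetric on $V\times V$, and
\item linear maps $U(a):\R^p\to V$, depending analytically on $a\in\ri N$,
\end{itemize}
such that, for all $y\in\cY$, $u\in V$, $a\in\ri N$ and $z\in\R^p$,
\begin{gather}
\Phi(y+u)=\Phi(y)+\Gamma(u,y)+\tfrac12\Gamma(u,u),\label{Phi}\\
a'\Gamma(U(a)z,y)=z'Ey,\qquad EU(a)=Q(a).\label{U}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: $\ts$ is quadratic along $\rge E$.} Let $\omega=(a,m)$ be typical, with associated points $\omega_n$. The gradients $\xi_n=\nabla\sigma_n(\omega_n)$ are bounded, because the $\sigma_n$ converge uniformly near $\omega$. By (U1), for every $z\in\R^p$,
\begin{equation}\label{exp}
\sigma_n(\omega_n+\eps_nJ_n^{-1}z)=\sigma_n(\omega_n)+\xi_n'(\eps_nJ_n^{-1}z)+\tfrac12z'Q(a)z+o(1).
\end{equation}
Hence the convex set $\dom\ts$ contains $\omega+\rge E$, and so $\tW+\rge E=\tW$. We may now pass to the limit in \eqref{exp}. It follows that $z\mapsto\ts(\omega+Ez)$ is a polynomial of degree at most two with Hessian $Q(a)$. By Lemma \ref{typical} and continuity, for every $(a,m)\in\tW$,
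\[
\ts(a,m+Ez)=\ts(a,m)+\ell(a,m)'z+\tfrac12z'\widetilde Q(a,m)z,
\]
where $\ell$ and $\widetilde Q$ are continuous, and $\widetilde Q(a,m)=Q(a)$ at typical points.

Since $\ts\ge0=\ts(a,0)$, we have $\ell(a,0)=0$. Thus, for all $a\in\ri N$,
\begin{equation}\label{hess}
\eps_n^{-2}\sigma(a+\eps_nz)=\sigma_n(a+\eps_nJ_n^{-1}z)\to\tfrac12z'\widetilde Q(a,0)z .
\end{equation}
So $\widetilde Q(a,0)=Q(a)$ on $W_0\cap\ri N$. This set contains the first components of all typical points, and is therefore dense in $\ri N$. It follows that $\widetilde Q(a,m)=\widetilde Q(a,0)$ on all of $\tW$. It also follows that $\widetilde Q(\cdot,0)$ does not depend on the sequence $(\delta_n)$.

Every sequence decreasing to $0$ has a subsequence satisfying \eqref{subseq}. Hence $\eps^{-2}\sigma(a+\eps z)$ tends to the limit in \eqref{hess} as $\eps\downarrow0$. By convexity the convergence is locally uniform in $z$. So $\sigma$ is twice differentiable at each $a\in\ri N$, and $\widetilde Q(a,m)=Q(a)$ on $\tW$.

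\emph{Step 2: conjugation.} Fix $a\in\ri N$ and $z$. The function $m\mapsto\ts(a,m)+s\,\ell(a,m)'z$ differs from $\ts(a,m+sEz)$ by a constant, so it is convex on $O_a$ for every real $s$. Letting $s\to\pm\infty$ shows that $\ell(a,\cdot)$ is affine. As $\ell(a,0)=0$, there are linear maps $U(a):\R^p\to Y$, continuous in $a$, such that
\[
\ts(a,m+Ez)=\ts(a,m)+m'U(a)z+\tfrac12z'Q(a)z\qquad(m\in O_a).
\]
Taking $m=E\tilde z$ and using $\ts(a,Ez)=\frac12z'Q(a)z$ gives $EU(a)=Q(a)$. Substituting $m+Ez$ for $m$ in the definition of $\phi_a$, we obtain
\begin{equation}\label{shift}
\phi_a(y+U(a)z)=\phi_a(y)+z'Ey+\tfrac12z'Q(a)z\qquad(y\in Y).
\end{equation}
In particular, $\cY+\rge U(a)=\cY$.

\emph{Step 3: all components of $\Phi$ are quadratic along $\rge U(a)$.} Let $V$ be the set of those $u\in Y$ such that, for every real $s$, $\cY+su=\cY$ and $\Phi(\cdot+su)-\Phi$ is affine on $\cY$. This is a linear subspace. We show that it contains $U(\tilde a)z$ for all $\tilde a\in\ri N$ and $z\in\R^p$.

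Fix $z$ and $y\in\cY$, and put
\[
q(a):=z'Q(a)z,\qquad u:=U(\tilde a)z,\qquad\Delta:=\Phi(y+u)+\Phi(y-u)-2\Phi(y).
\]
For $a\in\ri N$, apply the convexity of $\phi_a$ to the two points $y\pm(u-U(a)z)$. By \eqref{shift} and $z'Eu=q(\tilde a)$,
\[
a'\Delta+q(a)\ge2q(\tilde a),\quad\text{with equality for }a=\tilde a .
\]
So $-\Delta$ is a subgradient of $q$ at $\tilde a$, relative to $\ri N$. As $\tilde a$ is arbitrary, $q$ is convex, and hence differentiable on a dense subset of $\ri N$.

Let $\tilde a$ be a point of differentiability. Then $\Delta=-\nabla q(\tilde a)$ does not depend on $y$, and replacing $z$ by $sz$ multiplies it by $s^2$. The map $\Phi$ is continuous on every affine subspace contained in $\cY$, because the functions $a'\Phi$, $a\in N$, are finite and convex there. So $s\mapsto\Phi(y+su)-\frac12s^2\Delta$ is continuous with vanishing second differences, that is,
\[
\Phi(y+su)=\Phi(y)+s\,g(y)+\tfrac12s^2\Delta
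\]
for some map $g:\cY\to L$. For $a\in N$, the function $a'\Phi+s\,a'g$ is then convex on $\cY$ for every real $s$. Hence $g$ is affine, and $u\in V$. Since $U$ is continuous and $V$ is closed, $U(\tilde a)z\in V$ for all $\tilde a\in\ri N$.

\emph{Step 4: conclusion.} For $u\in V$ and $y\in\cY$, put $\Gamma(u,y):=\Phi(y+u)-\Phi(y)-\Phi(u)$. This is affine in $y$ and vanishes at $y=0$, so it extends linearly to $\spn\cY$. It is symmetric on $V\times V$. Expanding $\Phi(y+u_2+u_1)$ in two steps gives
\[
\Gamma(u_1+u_2,y)=\Gamma(u_1,y+u_2)+\Gamma(u_2,y)-\Gamma(u_1,u_2)=\Gamma(u_1,y)+\Gamma(u_2,y).
\]
Being continuous in $u$, $\Gamma$ is bilinear. The map $u\mapsto\Phi(u)-\frac12\Gamma(u,u)$ is additive and continuous on $V$, hence linear. It vanishes because $a'\Phi\ge0$ for all $a\in N$. This proves \eqref{Phi}. Comparing the terms linear in $z$ in \eqref{Phi} and \eqref{shift} gives \eqref{U}.

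Finally, let $a\in\ri N$. The function $\phi_a$ is coercive, because $\ts(a,\cdot)$ is bounded near $0$. So the form $a'\Gamma(u,u)=2\phi_a(u)$ is positive definite on $V$. The first equation in \eqref{U}, with $y\in V$, is then a nonsingular linear system for $U(a)z$ whose matrix is linear in $a$. Hence $U$ is analytic.
\end{proof}

In particular, $Q$ is analytic on $\ri N$. We can therefore define
\begin{equation}\label{Bt}
\bar Q:=Q(\bar w),\qquad B_t:=-\frac{d}{ds}Q(\bar w+sa_t)\Big|_{s=0},\quad t\in T_{\bar b}(\bar x).
\end{equation}
These matrices depend only on the nominal problem. Let $\bar U:=U(\bar w)$, and let $\dot U_t$ be the derivative of $U$ at $\bar w$ in the direction $a_t$. Differentiating \eqref{U} gives
\begin{equation}\label{dU}
a_t'\Gamma(\bar Uz,y)=-\bar w'\Gamma(\dot U_tz,y),\qquad E\dot U_t=-B_t .
\end{equation}
Taking $y=\bar Uz$, and using the symmetry of $\Gamma$ and \eqref{U}, we get
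\begin{equation}\label{BGamma}
z'B_tz=a_t'\Gamma(\bar Uz,\bar Uz)=2\phi_{a_t}(\bar Uz)\ge0 .
\end{equation}
Together with \eqref{U}, this shows that
\begin{equation}\label{euler}
\sum_t\lambda_tB_t=\bar Q\quad\text{whenever }\sum_t\lambda_ta_t=\bar w .
\end{equation}

\section{Lower and upper bounds on the perturbed solutions}

Call a triple $(D,\lambda,v)$ \emph{admissible} if $D\subset T_{\bar b}(\bar x)$ has at most $p$ elements, $\lambda_t>0$ for $t\in D$, $v\in\R^p$, and
\begin{equation}\label{adm}
\sum_{t\in D}\lambda_ta_t=\bar w,\qquad a_t'v\le1\ \ (t\in T_{\bar b}(\bar x)),\qquad a_t'v\ge-1\ \ (t\in D).
\end{equation}
Thus $D$ is a KKT index set in the sense of \cite{CKLPT}. Define
\begin{equation}\label{Z}
\cE(D,\lambda,v):=\sum_{t\in D}\lambda_t\sqrt{2(1+a_t'v)}\,B_t^{1/2}\B,\qquad\cZ:=\bigcup_{(D,\lambda,v)\text{ admissible}}\cE(D,\lambda,v).
\end{equation}
We keep the sequence $(\delta_n)$ of \eqref{subseq}, and we consider objectives $-w_n$ with
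\[
w_n=\bar w+\eps_nz_n,\qquad z_n\to\bar z .
\]
Then $\omega_n:=J_n^{-1}w_n\to(\bar w,E\bar z)\in\tW$.

\begin{lem}\label{apriori}
Let $\|b^n-\bar b\|_\infty\le\delta_n$. Then $\cS(-w_n,b^n)\ne\emptyset$ for large $n$. For any $x_n\in\cS(-w_n,b^n)$, the sequence $\xi_n:=J_nx_n/\delta_n$ is bounded, and all its cluster points lie in $L\times\cY$.
\end{lem}

\begin{proof}
Let $\delta_n<\varrho$ and $x_n^\circ:=(\delta_n/\varrho)\hat x$. By \eqref{slater}, $a_t'x_n^\circ\le(\delta_n/\varrho)\bar b_t-\delta_n$ for all $t$. Since $\bar b\ge0$, this gives $x_n^\circ\in\cF(b^n)$. It also shows that, for every $x\in\cF(b^n)$ and $\xi=J_nx/\delta_n$,
\[
\frac{x+x_n^\circ}{1+\delta_n/\varrho}\in F,\qquad\text{that is,}\qquad\xi^\flat:=\frac{\xi+J_n\hat x/\varrho}{1+\delta_n/\varrho}\in F_n .
\]
Suppose in addition that $w_n'x\ge w_n'x_n^\circ$. Then $\omega_n'\xi^\flat\ge-C$. On the other hand, there is $r>0$ such that $(\omega_n+h)'\xi^\flat\le\sigma_n(\omega_n+h)\le C$ for $|h|\le r$ and large $n$. Hence $|\xi^\flat|\le C$.

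So the problem has a nonempty compact level set, and $\xi_n$ is bounded. If $\xi_n\to(v,y)$ along a subsequence, then $\xi_n^\flat$ tends to a point of $\widetilde F$ with second component $y$. By \eqref{Ftilde}, $y\in\cY$.
\end{proof}

For the lower bound, we choose a target point and tighten every constraint as far as the perturbation size and the feasibility of the target allow. The target need not be optimal for the resulting problem, but every solution turns out to lie within $o(\eps_n)$ of it.

\begin{theo}[lower bound]\label{lower}
Let $(D,\lambda,\bar v)$ be admissible, $\theta\in(0,1)$ and $u\in\sqrt{1-\theta}\,\cE(D,\lambda,\bar v)$. Then, for large $n$, there are $b^n\in C(T,\R)$ with $\|b^n-\bar b\|_\infty\le\delta_n$ and $x_n\in\cS(-w_n,b^n)$ such that $x_n/\eps_n\to u+\bar Q\bar z$.
\end{theo}

\begin{proof}
We may assume $\bar v\in L$. Put $r_t:=1+a_t'\bar v\ge0$ for $t\in D$, and write
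\[
u=\sum_{t\in D}\lambda_tB_t\zeta_t\quad\text{with}\quad k_t:=\tfrac12\zeta_t'B_t\zeta_t\le(1-\theta)r_t .
\]
Define the following points of $V$:
\[
y^*:=\bar U\bar z-\sum_{t\in D}\lambda_t\dot U_t\zeta_t,\qquad y_t:=y^*-\bar U\zeta_t\quad(t\in D).
\]
From \eqref{U} and \eqref{dU},
\begin{equation}\label{balance}
Ey^*=u+\bar Q\bar z,\qquad\sum_{t\in D}\lambda_ta_t'\Gamma(y_t,y)=\bar z'Ey\quad(y\in\cY).
\end{equation}

We first construct $b^n$. By \eqref{Ftilde}, $(-\Phi(y^*),y^*)\in\widetilde F$. So this point is the limit of $J_nx_n^*/\delta_n$ for some $x_n^*\in F$, and $x_n^*\to0$ by \eqref{back}. Let
\[
\kappa_n:=\max\Big\{1,\ \delta_n^{-1}\max_{t\in T}\big(a_t'(x_n^*+\delta_n\bar v)-\bar b_t\big)\Big\}.
\]
We claim that $\kappa_n\to1$. For $\alpha>0$, the compact set $\{t\mid a_t'\bar v\ge1+\alpha\}$ contains no active index. So $\bar b_t$ is bounded away from $0$ on it, and its indices do not contribute to $\kappa_n$ for large $n$. The other indices contribute at most $1+\alpha$. This proves the claim.

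As $\bar b\ge0$, the point $\tilde x_n:=(x_n^*+\delta_n\bar v)/\kappa_n$ satisfies $a_t'\tilde x_n\le\bar b_t+\delta_n$ for all $t\in T$. Moreover,
\[
J_n\tilde x_n/\delta_n\to\tilde\xi:=(\bar v-\Phi(y^*),y^*).
\]
Set
\[
b_t^n:=\max\{a_t'\tilde x_n,\ \bar b_t-\delta_n\},\qquad t\in T.
\]
Then $b^n$ is continuous, $\|b^n-\bar b\|_\infty\le\delta_n$, and $\tilde x_n\in\cF(b^n)$.

Take any $x_n\in\cS(-w_n,b^n)$, and let $\tilde\xi+(d,e)$ be a cluster point of $J_nx_n/\delta_n$. By Lemma \ref{apriori}, $y^*+e\in\cY$, so $e\in\cY$. In view of \eqref{back} and \eqref{balance}, it suffices to prove that $Ee=0$. The inequality $w_n'x_n\ge w_n'\tilde x_n$ gives
\begin{equation}\label{opt}
\bar w'd+\bar z'Ee\ge0 .
\end{equation}

Fix $t\in D$ and $(a_t,m,\beta)\in\cC$. Put $g(y):=\beta+a_t'\Phi(y)-m'y$, which is nonnegative on $\cY$ by Proposition \ref{linear}. The point $(a_t,m,\beta)$ is a limit of points of $\cC_n$. Passing to the limit in the corresponding constraints of $P(-w_n,b^n)$ gives
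\[
(a_t,m)'\big(\tilde\xi+(d,e)\big)\le\max\{(a_t,m)'\tilde\xi,\ \beta-1\},
\]
that is,
\begin{equation}\label{feas}
a_t'd+m'e\le\max\{0,\ g(y^*)-r_t\}.
\end{equation}
By \eqref{Phi} and \eqref{BGamma}, $g(y_t+s\bar U\zeta_t)=g(y_t)+ls+k_ts^2$ for some $l\in\R$. This is nonnegative at $s=-\theta/(1-\theta)$, which yields
\[
g(y^*)=g(y_t)+l+k_t\le\frac{g(y_t)}\theta+\frac{k_t}{1-\theta}\le\frac{g(y_t)}\theta+r_t .
\]
So \eqref{feas} implies $\theta(a_t'd+m'e)\le g(y_t)$, or equivalently
\[
\theta a_t'd+m'(y_t+\theta e)-\beta\le a_t'\Phi(y_t).
\]
Now take the supremum over all $(m,\beta)$ with $(a_t,m,\beta)\in\cC$. Since $\theta e\in\cY$ and $y_t\in V$, Proposition \ref{linear} and \eqref{Phi} give
\[
\theta a_t'd+\theta a_t'\Gamma(y_t,e)+a_t'\Phi(\theta e)\le0 .
\]
Multiply by $\lambda_t$, sum over $D$, and use \eqref{balance}:
\[
\theta(\bar w'd+\bar z'Ee)+\phi_{\bar w}(\theta e)\le0 .
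\]
By \eqref{opt}, $\phi_{\bar w}(\theta e)=0$. Then \eqref{shift} shows that $\theta z'Ee+\frac12z'\bar Qz\ge0$ for all $z$. Hence $Ee=0$.
\end{proof}

\begin{theo}[upper bound]\label{upper}
If $\|b^n-\bar b\|_\infty\le\delta_n$ and $x_n\in\cS(-w_n,b^n)$, then $x_n/\eps_n$ is bounded and all its cluster points lie in $\cZ+\bar Q\bar z$.
\end{theo}

\begin{proof}
By Lemma \ref{apriori} and \eqref{back}, we may assume that $\xi_n=J_nx_n/\delta_n\to(v,y)$ with $y\in\cY$. We must show that $Ey-\bar Q\bar z\in\cZ$. Put $\bar v:=v+\Phi(y)$. Feasibility of $x_n$ gives $a'v+m'y\le\beta+1$ for all $(a,m,\beta)\in\cC$. By Proposition \ref{linear},
\begin{equation}\label{vbar}
a'\bar v=a'v+\chi_a(y)\le1\quad\text{for all }a\in\cA .
\end{equation}

For large $n$, $b^n$ satisfies the Slater condition. By Proposition \ref{kkt} and Carath\'eodory's theorem,
\[
w_n=\sum_{i=1}^p\lambda_i^na_{t_i^n},\qquad\lambda_i^n\ge0,\quad t_i^n\in T_{b^n}(x_n).
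\]
The multipliers are bounded, because $(\varrho-\delta_n)\sum_i\lambda_i^n\le w_n'(x_n-\hat x)$. Moreover,
\begin{equation}\label{slack}
0\le\sigma(a_{t_i^n})\le\bar b_{t_i^n}\le a_{t_i^n}'x_n+\delta_n\to0 .
\end{equation}
The set $\{(a_t,\bar b_t)\mid t\in T\}$ is compact. So we may assume that $\lambda_i^n\to\lambda_i$ and $a_{t_i^n}\to a_{t_i}$ with $t_i\in T_{\bar b}(0)$. Then $\sum_i\lambda_ia_{t_i}=\bar w$.

Put $\omega_i^n:=\lambda_i^nJ_n^{-1}a_{t_i^n}$, so that $\sum_i\omega_i^n=\omega_n$. By \eqref{slack},
\[
0\le\sigma_n(\omega_i^n)\le\xi_n'\omega_i^n+\lambda_i^n .
\]
The sum over $i$ of the right-hand sides is bounded. By Lemma \ref{compact}, we may therefore assume that $\omega_i^n\to(\lambda_ia_{t_i},m_i)$, where
\[
\sum_im_i=E\bar z,\qquad\ts(\lambda_ia_{t_i},m_i)\le\lambda_ia_{t_i}'v+m_i'y+\lambda_i .
\]
For every $z\in\R^p$, Proposition \ref{linear} and the definition of $\phi$ now give
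\[
\lambda_ia_{t_i}'\Phi(y-\bar Uz)\ge m_i'(y-\bar Uz)-\ts(\lambda_ia_{t_i},m_i)\ge-m_i'\bar Uz-\lambda_i(1+a_{t_i}'v).
\]
Define $u_i\in\R^p$ by $z'u_i:=\lambda_ia_{t_i}'\Gamma(\bar Uz,y)-m_i'\bar Uz$. By \eqref{Phi} and \eqref{BGamma}, the last inequality reads
\[
z'u_i\le\lambda_i\big(1+a_{t_i}'\bar v+\tfrac12z'B_{t_i}z\big)\quad\text{for all }z .
\]
If $\lambda_i=0$, then $u_i=0$. If $\lambda_i>0$, the choice $z=0$ shows that $a_{t_i}'\bar v\ge-1$. In that case, replace $z$ by $sz$, divide by $s$ and minimize over $s>0$. This gives
\[
z'u_i\le\lambda_i\sqrt{2(1+a_{t_i}'\bar v)\,z'B_{t_i}z}\ \text{ for all }z,\quad\text{that is,}\quad u_i\in\lambda_i\sqrt{2(1+a_{t_i}'\bar v)}\,B_{t_i}^{1/2}\B .
\]
Finally, by \eqref{U},
\[
z'\sum_iu_i=\bar w'\Gamma(\bar Uz,y)-\bar z'E\bar Uz=z'(Ey-\bar Q\bar z).
\]
Drop the zero multipliers and merge repeated indices. In view of \eqref{vbar}, we obtain an admissible triple $(D,\lambda,\bar v)$ with $Ey-\bar Q\bar z\in\cE(D,\lambda,\bar v)$.
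\end{proof}

\section{The exact modulus}

We now return to the original coordinates.

\begin{theo}\label{main}
Let $T$ be a compact Hausdorff space, let $t\mapsto(a_t,\bar b_t)$ be continuous, and assume the Slater condition. The following holds for every regular objective $\bar c$, and hence for almost every $\bar c$ such that $P(\bar c,\bar b)$ has finite value.
\begin{itemize}
\item[(i)] $P(\bar c,\bar b)$ has a unique solution $\bar x$. With $\bar w=-\bar c$, the matrices $\bar Q$ and $B_t$ in \eqref{Bt} exist and are positive semidefinite, and the set $\cZ$ in \eqref{Z} is compact.
\item[(ii)] If $\eta(\delta)\ge0$ and $\eta(\delta)/\sqrt\delta\to\gamma\in[0,\infty)$ as $\delta\downarrow0$, then
\[
\frac{\Omega(\delta,\eta(\delta))-\bar x}{\sqrt\delta}\ \longrightarrow\ \cZ+\gamma\,\bar Q\,\B_*\quad\text{in the Hausdorff metric.}
\]
\item[(iii)] The moduli of order $1/2$ are given by
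\begin{align*}
\clm_{1/2}\cS((\bar c,\bar b),\bar x)&=\clm_{1/2}\cS_{\bar c}(\bar b,\bar x)\\
&=\max_{\|z\|_*\le1}\ \max_{(D,\lambda,v)\ \mathrm{admissible}}\ \sum_{t\in D}\lambda_t\sqrt{2(1+a_t'v)\,z'B_tz}.
\end{align*}
\end{itemize}
\end{theo}

\begin{proof}
Almost all objectives with finite value are regular by Theorem \ref{ae}. Apart from the compactness of $\cZ$, (i) was proved in Section 4.

Let $\cZ_\gamma:=\cZ+\gamma\bar Q\B_*$. Take any sequence $\delta_n\downarrow0$, pass to a subsequence satisfying \eqref{subseq}, and put $X_n:=(\Omega(\delta_n,\eta(\delta_n))-\bar x)/\eps_n$. The objectives allowed in $X_n$ are $-(\bar w+\eps_nz)$ with $\|z\|_*\le\eta(\delta_n)/\eps_n$. Theorem \ref{upper}, applied along further subsequences, shows that the $X_n$ eventually lie in a fixed ball and that their outer limit is contained in $\cZ_\gamma$.

Conversely, every $\bar z\in\gamma\B_*$ is a limit of allowed vectors $z_n$. By Theorem \ref{lower}, the inner limit of the $X_n$ contains $\sqrt{1-\theta}\,\cZ+\gamma\bar Q\B_*$ for every $\theta\in(0,1)$. Being closed, it contains $\cZ_\gamma$.

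Thus $\cZ_\gamma$ is compact, and $X_n\to\cZ_\gamma$ in the Hausdorff metric. Since $\cZ_\gamma$ does not depend on the sequence, (ii) follows. The case $\gamma=0$ completes (i).

For (iii), apply (ii) with $\eta(\delta)=\delta$ and with $\eta(\delta)=0$. In both cases $\Omega(\delta,\eta(\delta))$ shrinks to $\bar x$, so the corresponding modulus equals
\[
\limsup_{\delta\downarrow0}\ \delta^{-1/2}\sup\{\|x-\bar x\|\mid x\in\Omega(\delta,\eta(\delta))\}=\max_{u\in\cZ}\|u\|.
\]
The sum in (iii) is the support function of $\cE(D,\lambda,v)$ at $z$.
\end{proof}

\begin{cor}\label{cor}
Let $\bar c$ be regular.
\begin{itemize}
\item[(i)] $\spn\cZ=\rge\bar Q$. In particular, if $\bar Q\ne0$, then neither $\cS$ nor $\cS_{\bar c}$ is calm of any order $q>1/2$ at the nominal point.
\item[(ii)] Suppose that some $v$ satisfies $a_t'v=1$ for all $t\in T_{\bar b}(\bar x)$, as happens when these $a_t$ are linearly independent. Then $\cZ$ is the union, over all $(D,\lambda)$ as in \eqref{adm}, of the sets $2\sum_{t\in D}\lambda_tB_t^{1/2}\B$.
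\end{itemize}
\end{cor}

\begin{proof}
By \eqref{euler} and positive semidefiniteness, $\sum_{t\in D}\rge B_t=\rge\bar Q$ for every admissible triple. So each $\cE(D,\lambda,v)$ lies in $\rge\bar Q$, and $\cE(D,\lambda,0)$ spans it. This gives (i). In (ii), the given $v$ makes all the factors $1+a_t'v$ equal to their largest possible value, $2$.
\end{proof}

\section{Illustrative examples}

\begin{exa}[smooth nondegenerate programs]\label{smooth}
Consider the setting of the classical reduction approach \cite{HK}. There are finitely many active indices $t_1,\dots,t_k$. Near each $t_i$, the space $T$ is an open subset of some $\R^{d_i}$, the data are $C^2$, and the Hessian $S_i$ of $t\mapsto\bar b_t-a_t'\bar x$ at $t_i$ is positive definite. Let $A_i$ be the $p\times d_i$ Jacobian of $t\mapsto a_t$ at $t_i$, and put $H_i:=A_iS_i^{-1}A_i'$ (with $H_i=0$ if $t_i$ is isolated). Assume that the $a_{t_i}$ are linearly independent, that $-\bar c=\sum\lambda_ia_{t_i}$ with all $\lambda_i>0$, and that $\sum\lambda_iH_i$ is positive definite on $Y$.

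Near $\bar x$, the feasible set is described by $k$ constraints of class $C^2$ with gradients $a_{t_i}$ and Hessians $H_i$ at $\bar x$. The implicit function theorem applies to their KKT system at every $w=\sum\mu_ia_{t_i}$ with all $\mu_i>0$. Hence Remark \ref{criterion} applies, and
\[
Q(w)=\Pi\Big(\Pi'\sum_i\mu_iH_i\,\Pi\Big)^{-1}\Pi',
\]
where the columns of $\Pi$ form a basis of $Y$. Therefore $B_{t_i}=\bar QH_i\bar Q$, and Corollary \ref{cor} gives
\[
\cZ=2\,\bar Q\sum_{i=1}^k\lambda_iH_i^{1/2}\B .
\]
When $T$ is an interval, each $H_i$ has rank at most one, and $\cZ$ is a zonotope.
\end{exa}

In the remaining examples the norm is Euclidean.

\begin{exa}[KKT sets and level sets do not give the modulus]
Consider, in $\R^3$,
\[
\begin{array}{lll}
\text{minimize}&x_2+x_3\\
\text{subject to}&tx_1-x_2\le t^2/2,&t\in[-1,1],\\
&sx_1-x_3\le s^2/8,&s\in[-1,1].
\end{array}
\]
Here $T$ is the disjoint union of two intervals and $\bar x=0$. Let $e_1$ be the first coordinate vector. Example \ref{smooth} applies with $\lambda=(1,1)$, $H_1=e_1e_1'$, $H_2=4e_1e_1'$ and $\bar Q=e_1e_1'/5$. So the modulus is $2(1+2)/5=6/5$.

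The lower bound of \cite{CKLPT} comes from perturbations that keep a nominal KKT set active. Here this set is $\{t=0,\ s=0\}$. It forces $x_3\le\delta$ and $2x_1^2-x_3\le\delta$, and gives only the constant $1$. The level set approach uses the fact that perturbed solutions satisfy $x\in\cF(\bar b+\delta)$ and $x_2+x_3\le2\delta$. It gives $\frac52x_1^2\le4\delta$, that is, the constant $\sqrt{8/5}$. Both estimates are strict, since $1<6/5<\sqrt{8/5}$.
\end{exa}

\begin{exa}[a continuum of active indices]
In the space of $k\times k$ matrices, $k\ge2$, with the Frobenius norm, maximize $\operatorname{tr}X$ subject to $u'X\tilde u\le1$ for all unit vectors $u,\tilde u$. Then $\bar w=\bar x=I$, the active normals are the matrices $uu'$, and $N$ is the positive semidefinite cone. The function $\sigma$ is the nuclear norm. For nonsingular $w$, $x(w)$ is the orthogonal polar factor of $w$, so Remark \ref{criterion} applies.

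For positive definite $w$, the matrix $K=Q(w)Z$ is the skew-symmetric solution of $wK+Kw=Z-Z'$. Differentiating at $w=I$ in the direction $a_t=uu'$ gives $\langle Z,B_tZ\rangle=|Ku|^2$, where $K=(Z-Z')/2$. Corollary \ref{cor}(ii) applies with $v=I$. If $\sum\lambda_iu_iu_i'=I$, then $\sum\lambda_i|Ku_i|\le\sqrt k\,\|K\|$ by the Cauchy--Schwarz inequality. Equality holds for an orthonormal basis in which $K'K$ has constant diagonal. So the modulus is $2\sqrt k$.
\end{exa}

\begin{exa}[an exceptional objective]\label{exceptional}
Let $T_0:=\{0\}\cup\{2^{-k}\mid k\ge1\}$, and consider
\[
\begin{array}{lll}
\text{minimize}&x_2+x_3\\
\text{subject to}&tx_1-x_2\le t^2/2,&t\in T_0,\\
&-(s-s^3)x_1-x_3\le0,&s\in T_0 .
\end{array}
\]
The Slater condition holds, and $\bar x=0$ is the unique solution. We show that
\begin{equation}\label{gap}
\clm_{1/2}\cS_{\bar c}(\bar b,0)\le\sqrt{20/3}<\sqrt{15/2}\le\clm_{1/2}\cS((\bar c,\bar b),0).
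\end{equation}
By the \emph{residual} of a constraint at $x$ we mean its left-hand side minus its nominal right-hand side.

Let $x\in\cS(\bar c,b)$ be close to $0$, with $\|b-\bar b\|_\infty\le\delta$. All residuals at $x$ are at most $\delta$, and those of active constraints are at least $-\delta$. We have $x_2,x_3\ge-\delta$. Also $x_2+x_3\le2\delta$, because $(0,\delta,\delta)'$ is feasible. So $x_2,x_3=O(\delta)$. If $x_1\le0$, the constraint $s=1/2$ gives $x_1=O(\delta)$.

Suppose that $x_1>0$. The KKT condition provides probability vectors $\lambda,\mu$ on the active indices of the two families with $\sum\lambda_tt=\sum\mu_s(s-s^3)$. So there are active $t$ and $s$ with $t\le s-s^3$, and this forces $s\ge2t$. Some $\tau\in T_0$ satisfies $|x_1-\tau|\le x_1/3$. Comparing the residuals at $t$ and $\tau$ in the first family, and at $s$ and $0$ in the second, we get
\[
(x_1-t)^2-x_1^2/9\le4\delta,\qquad(s-s^3)x_1\le2\delta .
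\]
If $t\le3x_1/20$, the first inequality gives $x_1^2\le20\delta/3$. Otherwise $s\ge3x_1/10$. As $s-s^3$ increases on $[0,1/2]$, the second inequality then gives $x_1^2\le(20/3+o(1))\delta$. This proves the first bound in \eqref{gap}.

For the last bound, let $t=2^{-k}$ with $k\ge3$, and put
\[
\delta:=\tfrac{15}8t^2,\qquad x:=\big(\tfrac{15}4t,\ 7t^2-\delta,\ -\delta\big)' .
\]
In each family the largest residual at $x$ is $\delta$. It is attained at the index $4t$ in the first family and at $0$ in the second. The residual of the index $t$ is at least $-\delta$ in both families. Define $b$ as the maximum of $\bar b-\delta$ and the left-hand side at $x$. Then $\|b-\bar b\|_\infty\le\delta$, $x$ is feasible, and the index $t$ is active in both families. Hence $x\in\cS(c,b)$ for $c=(-t^3,1,1)'$, and $\|c-\bar c\|_*=t^3\le\delta$. Since $x_1^2=15\delta/2$, \eqref{gap} follows.
\end{exa}

\section{Concluding remarks}

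For any continuous linear system with a Slater point and almost every objective with finite value, we have obtained the following.
\begin{itemize}
\item The largest displacement of the solution under canonical perturbations of size $\delta$ is $\kappa\sqrt\delta+o(\sqrt\delta)$, where $\kappa$ is the constant in Theorem \ref{main}(iii). This constant depends only on the active normals and on derivatives of the nominal value function at $\bar c$. In particular, it does not depend on how sparse the nearly active constraints are.
\item Perturbations of the objective of size $o(\sqrt\delta)$ do not change the limit set. Those of size $\gamma\sqrt\delta$ add the Minkowski summand $\gamma\bar Q\B_*$.
\end{itemize}
Thus the counterpart at order $1/2$ of the conjecture in \cite{CKLPT} is true for almost every objective. By Example \ref{exceptional}, it is false for some objectives, even when the solution is unique.

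When $\bar Q=0$, Theorem \ref{main} says only that the displacement is $o(\sqrt\delta)$. This case includes the regular problems that are calm, whose modulus of order one is not studied here. It also includes problems that are not calm, and we do not know whether their displacement has an exact asymptotic rate. Another question left open is the extension to convex constraints, where one perturbation $b_t-\bar b_t$ acts on all linearizations of the $t$th constraint at once.

\begin{thebibliography}{99}\small

\bibitem{Al} A. D. Alexandrov, \emph{Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it}, Leningrad State Univ. Ann. Math. Ser., 6 (1939), pp. 3--35.

\bibitem{BC} J. F. Bonnans and R. Cominetti, \emph{Perturbed optimization in Banach spaces III: Semi-infinite optimization}, SIAM J. Control Optim., 34 (1996), pp. 1555--1567.

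\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{CG} L. A. Caffarelli and C. E. Guti\'errez, \emph{Real analysis related to the Monge--Amp\`ere equation}, Trans. Amer. Math. Soc., 348 (1996), pp. 1075--1092.

\bibitem{Cam} J. Camacho, \emph{Calmness modulus of parameterized convex constraint systems: Exact closed-form formulas via second-order admissibility}, arXiv:2611.06224.

\bibitem{CCGP} J. Camacho, M. J. C\'anovas, H. Gfrerer, and J. Parra, \emph{Hoffman constant of the argmin mapping in linear optimization}, arXiv:2307.01034.

\bibitem{CCP} J. Camacho, M. J. C\'anovas, and J. Parra, \emph{From calmness to Hoffman constants for linear semi-infinite inequality systems}, SIAM J. Optim., 32 (2022), pp. 2859--2878.

\bibitem{CDLP} M. J. C\'anovas, A. L. Dontchev, M. A. L\'opez, and J. Parra, \emph{Isolated calmness of solution mappings in convex semi-infinite optimization}, J. Math. Anal. Appl., 350 (2009), pp. 829--837.

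\bibitem{CHPT} M. J. C\'anovas, A. Hantoute, J. Parra, and F. J. Toledo, \emph{Calmness of the argmin mapping in linear semi-infinite optimization}, J. Optim. Theory Appl., 160 (2014), pp. 111--126.

\bibitem{CHLP} M. J. C\'anovas, R. Henrion, M. A. L\'opez, and J. Parra, \emph{Outer limit of subdifferentials and calmness moduli in linear and nonlinear programming}, J. Optim. Theory Appl., 169 (2016), pp. 925--952.

\bibitem{CKLPT} M. J. C\'anovas, A. Y. Kruger, M. A. L\'opez, J. Parra, and M. A. Th\'era, \emph{Calmness modulus of linear semi-infinite programs}, SIAM J. Optim., 24 (2014), pp. 29--48.

\bibitem{CD} L. Caravenna and S. Daneri, \emph{The disintegration of the Lebesgue measure on the faces of a convex function}, J. Funct. Anal., 258 (2010), pp. 3604--3661.

\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, \emph{Generic nondegeneracy in convex optimization}, Proc. Amer. Math. Soc., 139 (2011), pp. 2519--2527.

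\bibitem{ELR} G. Ewald, D. G. Larman, and C. A. Rogers, \emph{The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space}, Mathematika, 17 (1970), pp. 1--20.

\bibitem{GL} M. A. Goberna and M. A. L\'opez, \emph{Linear Semi-Infinite Optimization}, Wiley, Chichester, 1998.

\bibitem{HK} R. Hettich and K. O. Kortanek, \emph{Semi-infinite programming: Theory, methods, and applications}, SIAM Rev., 35 (1993), pp. 380--429.

\bibitem{KLYZ1} A. Y. Kruger, M. A. L\'opez, X. Yang, and J. Zhu, \emph{H\"older error bounds and H\"older calmness with applications to convex semi-infinite optimization}, Set-Valued Var. Anal., 27 (2019), pp. 995--1023.

\bibitem{KLYZ2} A. Y. Kruger, M. A. L\'opez, X. Yang, and J. Zhu, \emph{Isolated calmness and sharp minima via H\"older graphical derivatives}, arXiv:2106.08149.

\bibitem{Mac} A. M. Macbeath, \emph{A theorem on non-homogeneous lattices}, Ann. of Math., 56 (1952), pp. 269--293.

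\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, Berlin, 1998.

\bibitem{San} M. Santilli, \emph{Fine properties of the curvature of arbitrary closed sets}, Ann. Mat. Pura Appl., 199 (2020), pp. 1431--1456.

\bibitem{Sha} A. Shapiro, \emph{On Lipschitzian stability of optimal solutions of parametrized semi-infinite programs}, Math. Oper. Res., 19 (1994), pp. 743--752.

\end{thebibliography}
\end{document}
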